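# Learning Unions of k Rectangles in High Dimension with Few Membership Queries Takes k^{2−o(1)} but o(k²) Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact learning of unions of $k$ axis-parallel rectangles over the domain $[0,n-1]^d$ with equivalence and membership queries. We design a deterministic proper learning algorithm that runs in time $2^{O(k^2\log k)}(d\log n)^{O(1)}$ and asks $o(k^2)$ equivalence queries, whatever the values of $d$ and $n$. The exponent 2 in the number of equivalence queries cannot be lowered. If $d,n\ge k$, then every deterministic learner with at most $n$ membership queries needs $k^2e^{-O(\sqrt{\log k})}$ equivalence queries, even with arbitrary hypotheses and unlimited time. Both bounds come from a connection with the Ruzsa–Szemerédi problem on induced matchings.

## 1 Introduction

We work in Angluin's model of exact learning [3]. A teacher holds a target concept $C$ from a known class of subsets of a domain. The points of $C$ are *positive* and the others are *negative*. The learner may ask two kinds of questions.

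(i) In a *membership query* it names a point and is told whether the point is positive.

(ii) In an *equivalence query* it proposes a hypothesis $H$. If $H=C$, the teacher says "YES" and learning ends. Otherwise the teacher returns a *counterexample* of its choice from $H\triangle C$.

A learner is *proper* if all its hypotheses belong to the concept class. All learners in this paper are deterministic, and all bounds are for the worst case.

The two kinds of queries have different costs. A membership query is an experiment, whereas a counterexample is the failure of a hypothesis that the learner has put forward. Bshouty, Goldman, Hancock and Matar [9] therefore asked how few equivalence queries suffice when membership queries are plentiful. For $k$-term DNF formulas over $d$ variables, with $k=O(\log d)$, about $k$ suffice in polynomial time. They also showed that $\sqrt{\log d}$-term DNF formulas are properly learnable in polynomial time.

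Unions of rectangles are the counterpart of DNF formulas for ordered attributes. We write $[a,b]=\{a,\dots,b\}$. A *rectangle* is a product $A=A_1\times\dots\times A_d$ of intervals of $[0,n-1]$. We denote by $\mathrm{UNION}_k(n,d)$ the class of unions of at most $k$ rectangles. Throughout, $k,n\ge2$, and the learner knows $k$.

Chen [10] properly learned unions of two rectangles in any dimension with two equivalence queries and $O(d\log n)$ membership queries, by a long case analysis. Chen and Ameur [11] asked for a simpler approach. They also asked whether unions of a non-constant number of rectangles can be learned properly and efficiently with the two kinds of queries.

The results for DNF formulas and for two rectangles suggest that about one counterexample per rectangle should be enough. We show that the true number is almost, but not quite, quadratic.

* **Upper bound (Theorem 4.6).** The class $\mathrm{UNION}_k(n,d)$ is properly learnable in time $2^{O(k^2\log k)}(d\log n)^{O(1)}$ with $o(k^2)$ equivalence queries, uniformly in $d$ and $n$. The algorithm asks at most $2kd\lceil\log_2 n\rceil+2^{O(k^2\log k)}d^{O(1)}$ membership queries.

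* **Lower bound (Theorem 5.2).** Let $s=\min(k,d)\ge30$ and $n\ge k$. Every learner with at most $n$ membership queries needs $ks\,e^{-O(\sqrt{\log s})}$ equivalence queries, whatever hypotheses it uses.

With $m=d\log n$, the algorithm runs in polynomial time for $k=O(\sqrt{\log m/\log\log m})$. This answers the second question of Chen and Ameur positively in that range. Some polylogarithmic limit on $k$ is necessary already for $n=2$ [13].

Section 2 reviews earlier work. Section 3 bounds the number of times that a hidden gap between rectangles can be uncovered. Section 4 gives the algorithm, and Section 5 proves the lower bound. Section 6 lists open problems.

## 2 Previous Results

With equivalence queries alone, Chen and Ameur [11] properly learned unions of two rectangles in the plane using $O(\log^2 n)$ queries. In constant dimension, unions of any number of rectangles can be learned in polynomial time if other hypotheses are allowed [8, 14].

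With both kinds of queries, Goldberg, Goldman and Mathias [12] gave polynomial-time algorithms for constant $d$ and for constant $k$. The algorithm for constant $d$ receives at most $kd$ counterexamples, and its hypotheses have $O(kd\log k)$ rectangles (see also [8]). Theorem 5.2 shows that $kd$ is optimal up to a factor $d^{o(1)}$ when $d\le k$. Beimel and Kushilevitz [5] learned unions of $O(\log d)$ rectangles in polynomial time, but not properly. Bshouty and Burroughs [7] related proper learning in constant dimension to the problem of minimizing a given representation.

For $k\ge3$, we know of no earlier efficient learner whose number of equivalence queries is independent of both $d$ and $n$. Nor do we know of a lower bound superlinear in $k$ when the number of membership queries may be an arbitrary function of $k$ and $d$ times $\log n$.

For DNF formulas, Hellerstein and Raghavan [13] proved that $\log^{3+\varepsilon}d$-term formulas cannot be learned with polynomially many queries if hypotheses may have no more terms than the target.

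We use several known ideas.

* Blum and Rudich [6] showed how to find, from a positive example, most of the literals of some term of a DNF formula. Lemma 4.3 is a deterministic analogue for rectangles. The word "stem" is taken from [2].
* Refining a grid by binary search is standard in this area [5, 8].
* The choices of distinct coordinates in Lemmas 3.3 and 4.3 resemble the proof of Tarsi's lemma [1].
* Lemma 3.2 adapts the regularity argument of Ruzsa and Szemerédi [16]. Section 5 uses their graphs, which are built from Behrend's sets [4].

## 3 Structural Properties of Unions of Rectangles

Fix a family $\mathcal T$ of $k$ nonempty rectangles. Repetitions are allowed and count as different members. We write $x[j\leftarrow v]$ for the point $x$ with its $j$-th coordinate replaced by $v$. A rectangle $A$ *excludes* $x$ in coordinate $j$ if $x_j\notin A_j$.

A *grid* is a set $\Gamma=G_1\times\dots\times G_d$ with $\{0,n-1\}\subseteq G_j\subseteq[0,n-1]$. A *slab* in coordinate $j$ is a pair $(a,b)$ of consecutive elements of $G_j$ with $b-a\ge2$. A set $Y$ is *stable* on $\Gamma$ if, for every such slab and every $x\in\Gamma$,
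$$x[j\leftarrow a]\in Y\iff x[j\leftarrow b]\in Y.$$
Informally, the grid points give no reason to search inside any slab.

A *state* is a pair $(\Gamma,\mathcal U)$ with $\mathcal U\subseteq\mathcal T$, such that every member of $\mathcal U$ meets $\Gamma$ and $\bigcup\mathcal U$ is stable on $\Gamma$.

Given a state, let $(a,b)$ be a slab in coordinate $c$, and let $a<z<b$. A *witness* for $(c,z)$ is a point $p\notin\bigcup\mathcal U$ such that

* $p_c=z$, and $p_j\in G_j$ for $j\ne c$;
* the points $p^-=p[c\leftarrow a]$ and $p^+=p[c\leftarrow b]$ lie in $\bigcup\mathcal U$.

If a witness exists, we call $(c,z)$ a *gap* of the state. Let $L(p)$ and $R(p)$ be the sets of members of $\mathcal U$ that contain $p^-$ and $p^+$, respectively. These sets are nonempty and disjoint. A witness is *minimal* if it minimizes $|L(p)|+|R(p)|$ among the witnesses for $(c,z)$.

A *gap sequence* of length $\ell$ consists of states $(\Gamma_r,\mathcal U_r)$ and $(\Gamma'_r,\mathcal U_r)$, together with a gap $(c_r,z_r)$ of $(\Gamma_r,\mathcal U_r)$, for $r=1,\dots,\ell$. We require that
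$$\Gamma_1\subseteq\Gamma'_1\subseteq\Gamma_2\subseteq\Gamma'_2\subseteq\cdots$$
and that $z_r$ is a value of $\Gamma'_r$ in coordinate $c_r$.

Our goal is to show that $\ell=o(k^2)$. Fix a gap sequence and a minimal witness $p_r$ for each $r$. Put $L_r=L(p_r)$ and $R_r=R(p_r)$.

**Lemma 3.1.**

1. *If $A\in L_r$ and $B\in R_r$, then $c=c_r$ is the only coordinate in which the intervals of $A$ and $B$ are disjoint. Moreover, $a\le\max A_c<z_r<\min B_c\le b$, where $(a,b)$ is the slab of the gap.*
2. *An unordered pair $\{A,B\}$ arises in this way for at most one $r$. Hence $\sum_r|L_r||R_r|\le\binom k2$.*
3. *If $A$ maximizes $\max A_{c_r}$ over $L_r$, then $A\notin L_s$ for every $s>r$ with $c_s=c_r$. The symmetric statement holds for $R_r$.*

**Proof.** Part 1 holds because $A$ contains $p_r^-$, $B$ contains $p_r^+$, and neither contains $p_r$.

By part 1, the pair determines $c$ and determines which of its members is on the left. At all later indices, $z_r$ is a grid value strictly between $\max A_c$ and $\min B_c$. So these two numbers no longer lie in a common slab. This proves part 2.

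For part 3, write $p=p_r$, $c=c_r$ and $u=\max A_c$. Let $a'\le u<b'$ be consecutive values of $\Gamma'_r$ in coordinate $c$. Then $a\le a'$ and $b'\le z_r$, and $p[c\leftarrow a']\in A$.

Suppose that $(a',b')$ is a slab. By stability, $p[c\leftarrow b']$ lies in some $D\in\mathcal U_r$. Since $p\notin D$, we have $\max D_c<z_r$. Since $D$ meets $\Gamma_r$, it follows that $a\in D_c$. Thus $D\in L_r$ and $\max D_c>u$, a contradiction.

So $u$ and $u+1$ are both values of $\Gamma'_r$. The inequalities of part 1 can therefore never hold again for $A$ in coordinate $c$. □

For each $r$, choose $A\in L_r$ and $B\in R_r$ that are extremal as in part 3. Join them by an edge of *color* $c_r$, with *left end* $A$ and *right end* $B$. This gives a simple graph on $\mathcal T$ with $\ell$ edges. A vertex is the left end of at most one edge of each color, and likewise for right ends. Therefore
$$\ell\le\min\left\{kd,\binom k2\right\}.\tag{1}$$

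We next use Szemerédi's regularity lemma [17]. A pair $(X,Y)$ of disjoint vertex sets is *$\varepsilon$-regular* if, whenever $X'\subseteq X$ and $Y'\subseteq Y$ have $|X'|\ge\varepsilon|X|$ and $|Y'|\ge\varepsilon|Y|$, the edge densities of $(X',Y')$ and $(X,Y)$ differ by at most $\varepsilon$. The lemma says that for every $\varepsilon>0$ there is an $M$ with the following property. The vertices of every sufficiently large graph can be divided into $m$ parts, where $1/\varepsilon\le m\le M$, so that the sizes of the parts differ by at most one and all but $\varepsilon m^2$ pairs of parts are $\varepsilon$-regular.

**Lemma 3.2.** *Let $0<\eta<1$, and let $k$ be sufficiently large in terms of $\eta$. For every set $Q$ of at most $2k$ coordinates, at most $\eta k^2$ indices $r$ have $c_r\in Q$.*

**Proof.** Keep only the edges with colors in $Q$, and suppose that more than $\eta k^2$ remain. Apply the regularity lemma with $\varepsilon=\eta/10$.

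For each part $X$ and each $c\in Q$, call the $\lceil\varepsilon|X|\rceil$ members $A$ of $X$ with smallest $\max A_c$ *$c$-low*. Call the $\lceil\varepsilon|X|\rceil$ members with largest $\min A_c$ *$c$-high*. Ties are broken arbitrarily.

For large $k$, at most $4\varepsilon k^2$ edges lie inside a part, in an irregular pair, or in a pair of density below $2\varepsilon$. For each color $c$, at most $2(\varepsilon k+M)$ edges of that color have a $c$-low left end or a $c$-high right end. Summed over $Q$, these are at most $5\varepsilon k^2$ edges.

Some edge is of none of these kinds. Let it have color $c$, left end $A\in X$ and right end $B\in Y$. Let $X'$ be the set of $c$-low members of $X$, and $Y'$ the set of $c$-high members of $Y$. For $A'\in X'$ and $B'\in Y'$,
$$\max A'_c\le\max A_c<\min B_c\le\min B'_c.$$
By Lemma 3.1(1), every edge between $X'$ and $Y'$ has color $c$. So there are at most $k$ such edges. But regularity gives at least $\varepsilon|X'||Y'|\ge\varepsilon^3\lfloor k/M\rfloor^2$ of them, which exceeds $k$ for large $k$. □

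Lemma 3.2 settles the case $d\le2k$. In higher dimension each edge might have its own color, and the graph alone gives no contradiction. We shall use stability to show that many edges must have their colors in one set of $2k$ coordinates.

Given a grid, say that $A$ is *open* in coordinate $j$ if some slab in that coordinate has one end $v$ in $A_j$ and its other end $v'$ outside $A_j$. Suppose that $(\Gamma,\mathcal U)$ is a state, $A\in\mathcal U$ and $x\in A\cap\Gamma$. Then $x[j\leftarrow v]\in A$, so by stability $x[j\leftarrow v']$ lies in $\bigcup\mathcal U$, although not in $A$. We call the move from $x$ to $x[j\leftarrow v']$ *leaving $A$ through $j$*.

**Lemma 3.3.** *Let $p$ be a minimal witness for a gap $(c,z)$ of a state $(\Gamma,\mathcal U)$, with $|L(p)|\le t$. Suppose that each $A\in L(p)$ is open in all coordinates of a set $J(A)$, where $c\notin J(A)$ and $|J(A)|\ge m$. Then there are a set $Q$ of at most $2k$ coordinates, a set $\mathcal D\subseteq\mathcal U$ of size $\lfloor m/t\rfloor$, and an injection $\gamma:\mathcal D\to\bigcup_{A\in L(p)}J(A)$, such that for every $D\in\mathcal D$:*

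*(a) $D$ excludes $p$ in coordinate $\gamma(D)$;*

*(b) $B_j\cap G_j\subseteq D_j$ for all $B\in R(p)$ and all $j\notin Q$.*

**Proof.** Write $L=L(p)$ and $R=R(p)$. For every member of $\mathcal U$ that excludes $p$ in a coordinate other than $c$, choose one such coordinate. Let $F$ consist of $c$ and the chosen coordinates. The members of $L\cup R$ contribute nothing, so $|F|\le k$. The choice of $F$ gives the following property.

(∗) If $x$ agrees on $F$ with one of $p^-,p,p^+$, then every member of $\mathcal U$ that contains $x$ also contains that point.

*Step 1: outside $F$, the members of $L\cup R$ agree on the grid.* Let $j\notin F$, and let $v\in G_j$ lie in the $j$-th interval of some member of $L\cup R$. Put $\tilde p=p[j\leftarrow v]$. By (∗), $\tilde p\notin\bigcup\mathcal U$. One of $\tilde p^-,\tilde p^+$ lies in $\bigcup\mathcal U$, so by stability both do. Thus $\tilde p$ is a witness.

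By (∗), $L(\tilde p)\subseteq L$ and $R(\tilde p)\subseteq R$. Minimality forces equality. Hence the set $N_j=A_j\cap G_j$ is the same for all $A\in L\cup R$.

It follows that $J(A)\subseteq F$ for every $A\in L$. Otherwise, start at $p^-$ and leave $A$ through some $j\notin F$. By (∗), the new point lies in a member of $L$. But its $j$-th coordinate is a grid value outside $N_j$, which is impossible.

*Step 2: the set $Q$.* Form a bipartite graph in which $D\in\mathcal U$ is adjacent to $j\notin F$ when $N_j\not\subseteq D_j$. Take a maximal matching. Let $Q$ consist of $F$ and the matched coordinates, so that $|Q|\le2k$.

Obtain a grid point $q$ from $p^-$ by giving $q_j$ a value in $N_j\setminus D_j$ for each matched pair $(D,j)$. By Step 1 and (∗), the members of $\mathcal U$ containing $q$ are exactly those of $L$.

If $D\in\mathcal U$ contains a point that agrees with $q$ outside $F$, then $D$ is unmatched. Since the matching is maximal, such a $D$ satisfies (b).

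*Step 3: the set $\mathcal D$.* We make $\lfloor m/t\rfloor$ walks, each starting at $q$. As long as the current point lies in some $A\in L$, we leave $A$ through a coordinate of $J(A)$ not yet used in any walk. That coordinate is not changed again, so the walk never returns to $A$. Each walk thus has at most $t$ steps, and an unused coordinate is always available.

A walk ends in some $D\in\mathcal U\setminus L$, which we put into $\mathcal D$. Only coordinates of $F$ were changed, so $D$ satisfies (b). Since $q\notin D$, the set of coordinates in which $D$ excludes $q$ is nonempty, and all of them were changed in this walk. Let $\gamma(D)$ be one of them.

Different walks use disjoint sets of coordinates. They therefore give different rectangles and different values of $\gamma$. Finally, $q$ and $p$ agree on $F\setminus\{c\}$, which gives (a). □

**Theorem 3.4.** *For every $\varepsilon>0$ there is a $k_0$ such that, for all $k\ge k_0$ and all $d$ and $n$, every gap sequence has length at most $\varepsilon k^2$.*

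**Proof.** Suppose that $\ell>\varepsilon k^2$, where $\varepsilon<1$ and $k$ is large in terms of $\varepsilon$. Put
$$t=\lceil1/\varepsilon\rceil,\qquad m=\lfloor\varepsilon k/8\rfloor,\qquad\delta=\varepsilon/(16t).$$
Call an index $r$ *thin* if $|L_r|,|R_r|\le t$. By Lemma 3.1(2), more than $\varepsilon k^2/2$ indices are thin. Define
$$J_r(A)=\{c_s: s\ge r,\ s\text{ is thin},\ A\in L_s\cup R_s\}.$$

If $A\in\mathcal U_r$, then $A$ is open with respect to $\Gamma_r$ in every $j\in J_r(A)$. To see this, suppose for instance that $j=c_s$ and $A\in L_s$. Let $a\le\max A_j<b$ be consecutive values of $\Gamma_r$. They enclose the slab of the $s$-th gap, so they form a slab. Clearly $b\notin A_j$, and $a\in A_j$ because $A$ meets $\Gamma_r$.

*Many indices satisfy the hypothesis of Lemma 3.3.* Call $A$ *poor at $r$* if $|J_r(A)|\le m$. For each $A$ that is ever poor, take the first index $r$ at which it is. In every coordinate $j\in J_r(A)$, mark the positions $\min A_j-\frac12$ and $\max A_j+\frac12$. There are at most $2mk$ marks in all. A grid divides them into classes: two marks are equivalent if they are in the same coordinate and no grid value lies between them.

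Suppose that $r$ is thin and that some $A\in L_r$ and some $B\in R_r$ are both poor at $r$. Then $\max A_{c_r}+\frac12$ and $\min B_{c_r}-\frac12$ are marks. They are equivalent for $\Gamma_r$, and $z_r$ separates them in $\Gamma'_r$. So the number of classes increases. This can happen at most $2mk\le\varepsilon k^2/4$ times.

Hence more than $\varepsilon k^2/4$ thin indices $r$ have no poor rectangle in $L_r$ or none in $R_r$. After reflecting all coordinates if necessary, more than $\varepsilon k^2/8$ have none in $L_r$. For each of these, apply Lemma 3.3 with $J(A)=J_r(A)\setminus\{c_r\}$. We obtain $Q_r$, $\mathcal D_r$ and $\gamma_r$, with $|\mathcal D_r|\ge\delta k$.

*One of the sets $Q_r$ contains the colors of many edges.* Some rectangle $B$ belongs to $R_r$ for all $r$ in a set $I$ of at least $\varepsilon k/8$ of these indices. By Lemma 3.1(2), the sets $L_r$ with $r\in I$ are pairwise disjoint. On average, a member of $\mathcal T$ lies in at least $\delta|I|$ of the sets $\mathcal D_r$ with $r\in I$. By convexity,
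$$\sum_{s,r\in I,\ s<r}|\mathcal D_s\cap\mathcal D_r|\ \ge\ k\cdot\frac{\delta|I|(\delta|I|-1)}2\ \ge\ \frac{\delta^2|I|^2k}4 .$$
So we can fix $r\in I$ for which there are at least $\delta^2\varepsilon k^2/32$ pairs $(s,D)$ with $s\in I$, $s<r$ and $D\in\mathcal D_s\cap\mathcal D_r$.

Take such a pair, and put $j=\gamma_s(D)$ and $v=(p_s)_j$. Since $j\ne c_s$, the value $v$ lies in $B_j$. It is also a value of $\Gamma_s$, and hence of $\Gamma_r$. Property (a) at index $s$ gives $v\notin D_j$. Property (b) at index $r$ then gives $j\in Q_r$.

Choose $A\in L_s$ with $j\in J_s(A)$. The pair $(A,j)$ determines $s$, because the sets $L_s$ are disjoint. It then determines $D$, because $\gamma_s$ is injective. By the definition of $J_s(A)$, there is a thin index $i$ with $c_i=j$ and $A\in L_i\cup R_i$. One thin index accounts for at most $2t$ pairs $(A,j)$.

Thus at least $\delta^2\varepsilon k^2/(64t)$ indices $i$ have $c_i\in Q_r$. For large $k$ this contradicts Lemma 3.2. □

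## 4 Properly Learning Unions of k Rectangles

The first hypothesis of our algorithm will be empty. So we may assume that the target is $C=\bigcup\mathcal T$, with $\mathcal T$ as in Section 3. We call the members of $\mathcal T$ *target rectangles*.

The plan is to reach a state using membership queries alone, and only then to ask an equivalence query. The grid can have exponentially many points, so we first need tools that avoid examining all of them.

**Lemma 4.1.** *Let $Y=Y_1\times\dots\times Y_d$ be a subset of the domain with $1\le|Y_j|\le q$. In time $(qk)^{O(k)}(d\log n)^{O(1)}$ one can list a set $\mathrm{Test}(Y)\subseteq Y$ of size $(qk)^{O(k)}d^{O(1)}$, such that any union of at most $k$ rectangles that contains $\mathrm{Test}(Y)$ contains $Y$.*

**Proof.** By [15], one can construct in time $2^{O(k)}d^{O(1)}$ a family of maps $\varphi:[1,d]\to[1,k]$ such that every set of at most $k$ coordinates is mapped injectively by one of them. For each $\varphi$ and each $w\in[1,q]^k$, list the point whose $j$-th coordinate is the $\min(w_{\varphi(j)},|Y_j|)$-th element of $Y_j$.

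Suppose that a union of at most $k$ rectangles misses $y\in Y$. Choose for each rectangle one coordinate in which it excludes $y$. Some listed point agrees with $y$ in these coordinates, and the union misses that point too. □

**Lemma 4.2.** *Given a point $x$ and a negative point $y$, one can find with $d$ membership queries a negative point $y'$, with $y'_j\in\{x_j,y_j\}$ for all $j$, that differs from $x$ in at most $k$ coordinates.*

**Proof.** For $j=1,\dots,d$, replace $y$ by $y[j\leftarrow x_j]$ if that point is negative. If it is positive, it lies in a target rectangle that excludes $y$ in coordinate $j$. This rectangle contains none of the points queried later. So at most $k$ replacements are refused. □

We call this *shortening $y$ toward $x$*.

We also use *boundary searches*. Given a positive and a negative point that differ only in coordinate $j$, a boundary search finds two neighboring points on the segment joining them, the first positive and the next negative. The $j$-th coordinate of the first is an endpoint of an interval of a target rectangle. So there are at most $k$ possible outcomes for each coordinate and direction.

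We first try the outcomes found earlier, and use binary search only if none of them works. Each binary search then produces a new outcome. Thus the whole algorithm performs at most $2kd$ binary searches.

A rectangle $T$ is a *stem* of a target rectangle $A$ if $A\subseteq T$ and $A_j=T_j$ for all but at most $k$ coordinates $j$.

**Lemma 4.3.** *Given a positive point $x^0$, one can list $2^{O(k\log k)}$ rectangles, one of which is a stem of a target rectangle containing $x^0$. This uses only membership queries and takes time $2^{O(k\log k)}(d\log n)^{O(1)}$.*

**Proof.** For a positive point $x$, let $S(x)$ be the set of target rectangles containing $x$. Construct a rectangle $T(x)$ as follows. If $x[j\leftarrow n-1]$ is positive, the upper end of $T(x)_j$ is $n-1$. Otherwise it is the positive outcome of a boundary search from $x$ toward that point. The lower end is defined symmetrically. Then $T(x)$ contains every member of $S(x)$, and $x[j\leftarrow v]$ is positive for both ends $v$ of $T(x)_j$.

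We explore a tree whose nodes are pairs $(x,W)$, where $x$ is positive and $W$ is a set of coordinates. The root is $(x^0,\emptyset)$. At a node we construct and output $T=T(x)$. We set $Y_j=\{x_j\}$ for $j\in W$, and $Y_j=\{\min T_j,x_j,\max T_j\}$ for $j\notin W$.

If $|W|<k$ and $\mathrm{Test}(Y)$ has a negative point, we shorten that point toward $x$ and obtain $y\in Y$. For each $j$ with $y_j\ne x_j$ we create the two children
$$(x,\,W\cup\{j\})\qquad\text{and}\qquad(x[j\leftarrow y_j],\,W\cup\{j\}).$$
The tree has depth at most $k$ and degree at most $2k$.

Call a node *good* if $S(x)\subseteq S(x^0)$ and there is a set $F\supseteq W$ such that

* $|F|+|S(x)|\le k$;
* every target rectangle outside $S(x)$ excludes $x$ in a coordinate of $F$.

The root is good, and every good node has $|W|<k$.

Suppose that a good node has a negative test point. Take $A\in S(x)$ and a coordinate $j$ with $y_j\notin A_j$. If $j\in F$, the first child for $j$ is good. If $j\notin F$, then $S(x[j\leftarrow y_j])\subseteq S(x)\setminus\{A\}$, and the second child is good with the set $F\cup\{j\}$.

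So some good node has no negative test point. At this node $Y\subseteq C$, by Lemma 4.1. Suppose that every $A\in S(x)$ differs from $T$ in at least $|S(x)|$ coordinates outside $F$. Choose one such coordinate $j$ for each $A$, all distinct, and replace $x_j$ by an end of $T_j$ that is not in $A_j$. The resulting point of $Y$ is in no target rectangle, a contradiction. Hence some $A\in S(x)$ differs from $T$ in fewer than $|F|+|S(x)|\le k$ coordinates. □

**Lemma 4.4.** *Let $\Gamma$ be a grid with all $|G_j|\le q$. Given $x\in\Gamma$ and a rectangle $T$, one can list $(qk)^{O(k)}$ rectangles $B$, each with $\emptyset\ne B\cap\Gamma\subseteq C$, such that the following holds. If $T$ is a stem of a target rectangle $A$ that contains $x$, then some listed $B$ contains $A\cap\Gamma$. This uses only membership queries and takes time $(qk)^{O(k)}(d\log n)^{O(1)}$.*

**Proof.** If $x\notin T$, list nothing. Otherwise explore, to depth $k$, a tree of rectangles with root $T$. At a node $B$, output $B$ if all points of $\mathrm{Test}(B\cap\Gamma)$ are positive. If not, shorten a negative one toward $x$ and obtain $y\in B\cap\Gamma$. For every $j$ with $y_j\ne x_j$, and every interval that contains $x_j$ and has its ends in $G_j$, create a child by replacing $B_j$ with that interval.

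Let $A$ be as in the statement. Call a coordinate $j$ *wrong* for $B$ if $B_j\cap G_j\ne A_j\cap G_j$. The root contains $A\cap\Gamma$ and has at most $k$ wrong coordinates.

Suppose that a node contains $A\cap\Gamma$ and is not output. Then $y_j\notin A_j$ for some $j$. This coordinate is wrong, and $y_j\ne x_j$. The child that uses the interval spanned by $A_j\cap G_j$ still contains $A\cap\Gamma$ and has one wrong coordinate fewer. A node without wrong coordinates is output, so depth $k$ suffices. □

The learner maintains a grid that only grows. To *visit* a positive grid point $x$ means to run Lemma 4.3 on $x$ and store the result permanently. A repeated visit does nothing.

A target rectangle $A$ is *located* if a stem of $A$ has been stored at some visited point of $A$. From now on, $\mathcal U$ denotes the current set of located rectangles. The learner does not know $\mathcal U$, but the following facts are immediate:

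* $\mathcal U$ only grows;
* every member of $\mathcal U$ meets the grid;
* every visited point lies in $\bigcup\mathcal U$.

**Lemma 4.5.** *Let the current grid $\Gamma$ have all $|G_j|\le q$. Using only membership queries and $(qk)^{O(k^2)}d^{O(1)}$ new visits, one can find a union $h$ of at most $k$ rectangles such that, after these visits,*
$$h\cap\Gamma=\Gamma\cap\textstyle\bigcup\mathcal U .$$
*The time is polynomial in $(qk)^{k^2}$, $d$, $\log n$ and the number of earlier visits.*

**Proof.** For a visited point $x$, let $\mathrm{List}(x)$ collect the outputs of Lemma 4.4, on the current grid, for all rectangles stored at $x$. It has $(qk)^{O(k)}$ members. Let $\mathcal K$ be the union of these lists over all points visited so far. Every grid point of a member of $\mathcal K$ is positive. For every located $A$, some member of $\mathcal K$ contains $A\cap\Gamma$.

We keep a pool of tuples of rectangles, initially holding only the empty tuple. While the union of some tuple in the pool misses a grid point $x$ of a member of $\mathcal K$, we do the following.

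> Remove the tuple from the pool and visit $x$. If the tuple has fewer than $k$ entries, then for each $B\in\mathrm{List}(x)$ add to the pool the tuple extended by $B$, and visit all points of $\mathrm{Test}(B\cap\Gamma)$.

Lemma 4.1 lets us test the loop condition and find $x$. The tuples ever created form a tree of depth at most $k$ and degree $(qk)^{O(k)}$. This gives the stated bounds.

The pool always contains a tuple $(B^1,\dots,B^i)$ for which there are distinct target rectangles $A^1,\dots,A^i$ with $A^l\cap\Gamma\subseteq B^l$ for all $l$. Indeed, when such a tuple is removed, $x$ is a positive point outside $A^1,\dots,A^i$. So $i<k$, and Lemmas 4.3 and 4.4 supply an extension of the same kind.

The final pool is therefore nonempty. Let $h$ be the union of any tuple in it. Since the loop has stopped, $h$ contains $A\cap\Gamma$ for every located $A$. Conversely, let $B$ be an entry of the tuple. All points of $\mathrm{Test}(B\cap\Gamma)$ have been visited, so they lie in $\bigcup\mathcal U$. Lemma 4.1 gives $B\cap\Gamma\subseteq\bigcup\mathcal U$. □

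**Theorem 4.6.** *There is a deterministic algorithm that properly learns $\mathrm{UNION}_k(n,d)$ in time $2^{O(k^2\log k)}(d\log n)^{O(1)}$, with at most $2kd\lceil\log_2n\rceil+2^{O(k^2\log k)}d^{O(1)}$ membership queries. Its number of equivalence queries is at most $k+1+\min\{kd,\binom k2\}$. This number is also $o(k^2)$, uniformly in $d$ and $n$.*

**Proof.** Let $\lfloor y\rfloor$ denote the point obtained by rounding each $y_j$ down to a value of $G_j$. Start with $\Gamma=\{0,n-1\}^d$ and no visited points.

> **Step 1.** Compute $h$ by Lemma 4.5.
>
> **Step 2.** If $h$ is stable on $\Gamma$, go to Step 3. Otherwise find grid points $x\in h$ and $x'\notin h$ that differ in just one coordinate $j$, where they are the ends of a slab. If $x'$ is positive, visit it. If $x'$ is negative, make a boundary search from $x$ to $x'$ and add both resulting values to $G_j$. Return to Step 1.
>
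> **Step 3.** Ask an equivalence query for $H=\{y:\lfloor y\rfloor\in h\}$, and stop on "YES". On a counterexample $y$, add $y_j$ to $G_j$ for every $j$, and visit $y$ if it is positive. Return to Step 1.

The inverse image of a rectangle under rounding is a rectangle. So all hypotheses are proper.

To carry out Step 2, consider each rectangle $B$ of $h$ and each slab, in any coordinate $j$, with exactly one end in $B_j$. Replace $B_j$ by the other end, and use Lemma 4.1 to test whether $h$ contains all grid points of the resulting rectangle.

If $x'$ is positive, it lies outside $\bigcup\mathcal U$ before the visit and inside afterwards. This happens at most $k$ times. If $x'$ is negative, an endpoint of a target interval and its outer neighbor become grid values, and they were not both grid values before. This happens at most $2k$ times in each coordinate. In particular, every counterexample is followed by another equivalence query.

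*The number of equivalence queries.* At Step 3 the pair $(\Gamma,\mathcal U)$ is a state, and $H$ agrees with $\bigcup\mathcal U$ on $\Gamma$. By stability, membership in $H$ does not change when one coordinate varies within $[a,b]$, for a slab $(a,b)$ in that coordinate. This has two consequences.

First, $H$ is stable on every grid that contains $\Gamma$.

Second, $\bigcup\mathcal U\subseteq H$. Indeed, a point of $A\in\mathcal U$ can be rounded, one coordinate at a time, toward a grid point of $A$. It stays in $A$, and its membership in $H$ does not change.

Call a counterexample *plain* if $\mathcal U$ does not grow before the next equivalence query. At most $k$ counterexamples are not plain. A positive counterexample lies outside $\bigcup\mathcal U$ and is then visited, so it is not plain. Thus every plain counterexample $y$ lies in $H\setminus\bigcup\mathcal U$.

For the analysis, add the values $y_1,\dots,y_d$ to the grid one at a time. The sets $H$ and $\bigcup\mathcal U$ agree on the initial grid and disagree on the final one. Let $y_c$ be the first value whose addition creates a disagreement, and let $\Gamma^\circ$ be the grid just before it is added. Since $H$ is stable on $\Gamma^\circ$, the pair $(\Gamma^\circ,\mathcal U)$ is a state.

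The disagreement occurs at a point $p\in H\setminus\bigcup\mathcal U$ with $p_c=y_c$, all of whose other coordinates are values of $\Gamma^\circ$. The points $p^-$ and $p^+$ lie in $H\cap\Gamma^\circ$, and hence in $\bigcup\mathcal U$. So $(c,y_c)$ is a gap of $(\Gamma^\circ,\mathcal U)$.

Let $\Gamma'$ be the grid at the next equivalence query. It contains $\Gamma^\circ$ and has the value $y_c$. Because the counterexample is plain, $(\Gamma',\mathcal U)$ is a state. The plain counterexamples therefore define a gap sequence. If its length is $\ell$, the algorithm asks at most $\ell+k+1$ equivalence queries. Inequality (1) and Theorem 3.4 give the two bounds.

*The other resources.* There are $O(k^2)$ counterexamples, so $|G_j|=O(k^2)$ throughout. Step 1 is executed $O(kd+k^2)$ times, so there are $2^{O(k^2\log k)}d^{O(1)}$ visits in all. The time bound follows from Lemma 4.5.

The binary searches use at most $2kd\lceil\log_2n\rceil$ membership queries. The bounds on all other membership queries in the procedures above do not involve $n$, and they total $2^{O(k^2\log k)}d^{O(1)}$. □

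## 5 A Lower Bound on the Number of Equivalence Queries

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. We turn every edge of a graph into a gap of width one between two rectangles. All edges of one induced matching can share a coordinate.

**Lemma 5.1.** *Consider a bipartite graph with $m$ vertices on each side, whose edges are partitioned into at most $m$ induced matchings. Let $n\ge\max(m+1,4)$. In $[0,n-1]^{3m+2}$ there are pairwise disjoint sets $P_e$ and coordinates $c(e)$, one for each edge $e$, with the following properties.*

1. *$P_e$ contains a whole line in direction $c(e)$.*
2. *For every choice of numbers $t_e\in[1,n-2]$, the complement of $\bigcup_e\{x\in P_e:x_{c(e)}=t_e\}$ is a union of at most $10m$ rectangles.*

**Proof.** Number the vertices on each side, and the matchings, from $1$ to $m$. Let $I_c$ and $J_c$ be the sets of left and right vertices of matching $c$. Let $c(e)$ be the matching that contains $e$.

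The coordinates are $x_1,\dots,x_m$, $u_1,\dots,u_m$, $v_1,\dots,v_m$, $\alpha$ and $\beta$. We describe a rectangle by its constraints. The following *fixed* rectangles do not depend on the numbers $t_e$.

(F1) For each $i$, the rectangles $\{u_i\ge1,\ \alpha<i\}$ and $\{u_i\ge1,\ \alpha>i\}$. For each $j$, the same two with $v_j$, $\beta$ and $j$.

(F2) The rectangle $\{u_i=0\text{ for all }i\}$. For each $i$, the rectangle $\{u_i\ge1,\ v_j=0\text{ for all neighbors }j\text{ of }i\}$.

(F3) For each $c$, the two rectangles
$$\{u_i=0\text{ for }i\notin I_c,\quad v_j=0\text{ for }j\in J_c,\quad x_c\ge1\},$$
$$\{u_i=0\text{ for }i\in I_c,\quad v_j=0\text{ for }j\notin J_c,\quad x_c\le n-2\}.$$

Consider a point outside the fixed rectangles. By (F1) and (F2), exactly one $u_i$ and exactly one $v_j$ are nonzero, and $e=(i,j)$ is an edge. Let $P_e$ be the set of points outside the fixed rectangles that give the edge $e$. For such points, avoiding (F3) means exactly that
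$$x_c=0\ \text{ if }i\in I_c,\ j\notin J_c,\qquad\quad x_c=n-1\ \text{ if }i\notin I_c,\ j\in J_c.\tag{2}$$
These conditions are consistent and leave $x_{c(e)}$ free. Taking $\alpha=i$ and $\beta=j$ proves part 1.

Now add, for each left vertex $i$ and each right vertex $j$, the rectangles
$$A^i=\{u_i\ge1,\ x_{c(e')}<t_{e'}\text{ for all edges }e'\text{ at }i\},$$
$$B^j=\{v_j\ge1,\ x_{c(e')}>t_{e'}\text{ for all edges }e'\text{ at }j\}.$$
There are at most $9m+1$ rectangles in all.

Let $e=(i,j)$. Among these rectangles, only $A^i$ and $B^j$ can meet $P_e$. Let $e'\ne e$ be another edge at $i$. Then $c(e')\ne c(e)$. Since matching $c(e')$ is induced, $j\notin J_{c(e')}$. By (2), $x_{c(e')}=0$ on $P_e$, so the constraint that $e'$ contributes to $A^i$ holds there.

Thus a point of $P_e$ lies in $A^i$ if and only if $x_{c(e)}<t_e$. Symmetrically, it lies in $B^j$ if and only if $x_{c(e)}>t_e$. This proves part 2. □

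**Theorem 5.2.** *Let $s=\min(k,d)\ge30$ and $n\ge k$. There is a number $M\ge ks\,e^{-O(\sqrt{\log s})}$ with the following property. Every deterministic learner for $\mathrm{UNION}_k(n,d)$, with arbitrary hypotheses, asks on some target at least $M/4$ equivalence queries or more than $M(n-3)/2$ membership queries. In particular, a learner with at most $n$ membership queries needs at least $M/4$ equivalence queries.*

**Proof.** Put $N=\lfloor s/30\rfloor$ and $m=3N$. By Behrend's theorem [4], there is a set $S\subseteq[1,N]$ of size at least $Ne^{-O(\sqrt{\log N})}$ that has no nontrivial three-term arithmetic progression.

Following [16], for each $c\in[1,N]$ let matching $c$ consist of the edges $(c+a,\,c+2a)$ with $a\in S$. An edge determines both $a$ and $c$. If $a,a'\in S$ and $(c+a,\,c+2a')$ is an edge, then $2a'-a\in S$, which forces $a=a'$. So the matchings are induced, and the graph has $N|S|$ edges.

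Since $3m+3\le d$, one further coordinate is available. Use it to place $\lfloor k/(10m)\rfloor$ copies of the construction of Lemma 5.1 in different layers. Leave any remaining coordinates unconstrained. We obtain concepts in $\mathrm{UNION}_k(n,d)$ with
$$M=\lfloor k/(30N)\rfloor\,N|S|\ \ge\ k|S|/60\ \ge\ ks\,e^{-O(\sqrt{\log s})}$$
independent parameters $t_e$, where $e$ now ranges over the edges of all copies. A point of $P_e$ is negative exactly when $x_{c(e)}=t_e$. The labels of all other points do not depend on the parameters.

The teacher keeps for each $e$ a set $Z_e$ of possible values of $t_e$, initially $[1,n-2]$. Call $e$ *settled* when $|Z_e|=1$.

* On a membership query $x\in P_e$, with $e$ unsettled and $x_{c(e)}\in Z_e$, the teacher answers "positive" and deletes $x_{c(e)}$ from $Z_e$. The answer to every other membership query is already determined.

* On an equivalence query $H$, while some $e$ is unsettled, the teacher picks $x\in P_e$ with $x_{c(e)}\in Z_e$. If $x\in H$, it sets $Z_e=\{x_{c(e)}\}$ and returns $x$ as a negative counterexample. Otherwise it deletes $x_{c(e)}$ from $Z_e$ and returns $x$ as a positive counterexample.

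Every choice of $t_e\in Z_e$ is consistent with all answers, and learning cannot end until every $e$ is settled. Settling one $e$ takes a negative counterexample or $n-3$ deletions. So if the learner asks $\lambda$ equivalence queries and $\mu$ membership queries, then
$$M\le\lambda+\frac{\lambda+\mu}{n-3}\le2\lambda+\frac{\mu}{n-3}.$$
If $\lambda<M/4$, this gives $\mu>M(n-3)/2$. In that case $M>4$, because $\lambda\ge1$, and so $\mu>n$. □

Let $E(k,d)$ be the least number of equivalence queries that suffices, for all sufficiently large $n$, to learn $\mathrm{UNION}_k(n,d)$ deterministically with at most $n$ membership queries. Theorems 4.6 and 5.2 give the following result, whether or not the learner is required to be proper.

**Corollary 5.3.** *For $s=\min(k,d)\ge30$,*
$$ks\,e^{-O(\sqrt{\log s})}\ \le\ E(k,d)\ \le\ ks+k+1.$$
*Moreover, as $k\to\infty$,*
$$k^2e^{-O(\sqrt{\log k})}\ \le\ \max_dE(k,d)\ =\ o(k^2).$$

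## 6 Open Problems

Let $\mathrm{rs}(m)$ be the largest number of edges in a graph satisfying the hypothesis of Lemma 5.1. The proof of Theorem 5.2 gives $\max_dE(k,d)\ge\mathrm{rs}(\lfloor k/10\rfloor)/4$. So every upper bound for the learning problem is also an upper bound for the Ruzsa–Szemerédi problem. Is $\max_dE(k,d)=\Theta(\mathrm{rs}(k))$?

When $k$ is much larger than $d$, our bounds on $E(k,d)$ differ by a factor $e^{O(\sqrt{\log d})}$. Is $E(k,d)=\Omega(kd)$ once $k$ is sufficiently large in terms of $d$?

For $k=2$, Theorem 4.6 gives four equivalence queries, counting the final one, and $4d\lceil\log_2n\rceil+d^{O(1)}$ membership queries. The algorithm of [10] uses fewer equivalence queries, and its additive term is linear in $d$. Can one keep $o(k^2)$ proper equivalence queries while using only $2^{O(k)}d\log n$ membership queries?
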